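# Extremal graphs for isotropic Gaussian random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Through the resistance metric, a completely monotonic function defines an isotropic Gaussian random field on every graph with Euclidean edges. We fix the function and the total length of the graph, and ask which graph is extremal. The answer is the line segment, for all such functions at once. The maximum of the field on any graph is stochastically smaller than on a segment of the same total length, while excursion lengths and log Gaussian Cox counts are larger in convex order. Among trees with a given number of leaves, the opposite extreme is the star with equal legs. In particular, critical values computed on an interval are valid on every network of that length. For the exponential covariance function we also obtain two-sided bounds. The fields are in general not Markov, and their covariances are not ordered as Slepian's inequality requires. The proofs rest on a new inequality for folding a tree along a path.

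## 1. Introduction

Data on road, river and dendrite networks are often modelled by a Gaussian random field, either directly or through a Cox process (Møller and Rasmussen, 2024). Anderes, Møller and Rasmussen (2020), henceforth AMR, showed that a single radial profile can be used on all networks: every completely monotonic function of the resistance metric is a covariance function. Further metrics with this property are given by Bolin and Simas (2026).

It is therefore possible to hold the model fixed and vary the network. *Among all networks of total length $L$, on which is the field most likely to exceed a given level, and on which is a Cox process least clustered?* We show that the answer to both questions is a segment, whatever the level and the profile. For smooth Gaussian processes on curves, a bound on exceedance probabilities in terms of length alone goes back to Naiman (1986). The fields considered here are not differentiable, so such tube bounds are unavailable.

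The inequality of Slepian (1962) gives a weaker statement. A walk traversing each edge twice maps $[0,2L]$ onto the network without increasing distances, so the maximum is dominated by that on a segment of length $2L$. On a star with many equal legs, no covering walk is much shorter. Such a walk also gives no comparison of integrals of the field, since it covers edges more than once.

Paths are known to be extremal in several related problems. Among metric graphs of given length, the segment minimizes the spectral gap (Nicaise, 1987; Friedlander, 2005). Benjamini, Häggström and Mossel (2000) conjectured that paths maximize the range of graph-indexed random walks; see Wu, Xu and Zhu (2016), Berger, Ji and Metz (2019) and Zhu (2026). Csikvári and Lin (2014) and Galvin et al. (2025) study when paths minimize homomorphism counts among trees, which is not always the case. Closest in form to our conclusions, Côté, Cossette and Marceau (2024) compare tree shapes in convex order for a Poisson Markov random field.

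All these probabilistic results concern Markov fields. On a tree, the two sides of a vertex then interact through a single value. Our fields do not in general have this property, even on a line. On graphs with cycles, it can fail for the exponential profile too (Bolin, Simas and Wallin, 2023).

We condition instead on the field along a whole path, and show that its antisymmetric part has strong positivity properties. Our folding operation extends the generalized tree shift of Csikvári (2010). The use of an embedded Ising model to exchange values is borrowed from cluster methods in statistical mechanics (Edwards and Sokal, 1988; Brower and Tamayo, 1989; Sheffield, 2005).

### 1.1. Gaussian fields on graphs with Euclidean edges

Let $\mathcal G$ be a graph with Euclidean edges in the sense of AMR. It is a finite connected graph whose edges are identified with intervals, and its points are the vertices and the edge points. We write $du$ for length measure and $L$ for the total length. The geodesic metric $d_{G,\mathcal G}$ is shortest-path distance. The resistance metric $d_{R,\mathcal G}$ is effective resistance when the edges have unit resistance per unit length. We have $d_{R,\mathcal G}\le d_{G,\mathcal G}$, with equality on trees (AMR, Proposition 4).

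A *profile* is a non-constant completely monotonic function $C$ on $[0,\infty)$ with $C(0)=1$. Equivalently,
$$
C(t)=\int_{[0,\infty)}e^{-\sigma t}\,d\pi(\sigma)
$$
for a probability measure $\pi\ne\delta_0$. Examples are the power exponential, Matérn, generalized Cauchy and Dagum functions in Table 1 of AMR.

Let $X_{\mathcal G}$ be the zero-mean Gaussian field with covariance $C(d_{R,\mathcal G}(u,v))$, which exists by Theorem 1 of AMR. Thus $X_{[0,L]}$ is the stationary process with covariance $C(|s-t|)$. All fields below are mean-square continuous. We use measurable versions, and continuous versions when they exist. Put
$$
I_g(X)=\int_{\mathcal G}g(X(u))\,du,\qquad M(X)=\operatorname*{ess\,sup}_{u\in\mathcal G}X(u).
$$
Call $g$ *admissible* if it is non-decreasing and integrable under the standard normal law. For example, $g=1_{(\lambda,\infty)}$ gives the length of the excursion set above $\lambda$.

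For integrable random variables, $\xi\le_{\rm cx}\xi'$ means that $\mathrm E\psi(\xi)\le \mathrm E\psi(\xi')$ for all convex $\psi$. It suffices to test Lipschitz convex functions, so this order is preserved under $L^1$ limits.

### 1.2. Summary of main results

**Theorem 1.** *Let $C$ be a profile and let $\mathcal G$ have total length $L$. Let $X$ be a Gaussian field on $\mathcal G$ with mean zero, variance one and*
$$
\operatorname{cov}(X(u),X(v))\ge C(d_{G,\mathcal G}(u,v)),\qquad u,v\in\mathcal G. \tag{1}
$$
*Then, for every admissible $g$ and every $\lambda\in\mathbb R$,*
$$
I_g(X_{[0,L]})\le_{\rm cx}I_g(X),\qquad 
\mathrm P(M(X)>\lambda)\le \mathrm P(M(X_{[0,L]})>\lambda).
$$

Condition (1) holds for $X_{\mathcal G}$. It also holds for the field with covariance $C(d_{G,\mathcal G})$ whenever that field exists, and for the field with covariance $C(\|u-v\|)$ on a linear network in $\mathbb R^d$. So one critical value, depending only on $C$ and $L$, serves for every network and all three distances. Section 5 shows that the bound for $X_{\mathcal G}$ is asymptotically exact at high levels for the four parametric classes above.

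For trees we can also identify the opposite extreme.

**Theorem 2.** *Let $\mathcal T$ be a Euclidean tree with total length $L$ and $m\ge3$ leaves. Let $\mathcal S$ be the star with $m$ legs of length $L/m$. For every profile, admissible $g$ and $\lambda\in\mathbb R$,*
$$
I_g(X_{\mathcal T})\le_{\rm cx}I_g(X_{\mathcal S}),\qquad
\mathrm P(M(X_{\mathcal S})>\lambda)\le \mathrm P(M(X_{\mathcal T})>\lambda).
$$

**Corollary 1.** *Let $\mathcal G$ have total length $L$.*

*(i) Let $N_{\mathcal G}$ be the number of points of the Cox process with intensity $\exp(a+bX_{\mathcal G}(u))$, where $b>0$. Then $N_{[0,L]}\le_{\rm cx}N_{\mathcal G}$ and $\mathrm P(N_{[0,L]}=0)\le \mathrm P(N_{\mathcal G}=0)$.*

*(ii) Let $W$ be a zero-mean Gaussian field with $\operatorname{var}(W(u)-W(v))=d_{R,\mathcal G}(u,v)^\alpha$, where $0<\alpha\le1$. If $B_{\alpha/2}$ is standard fractional Brownian motion with Hurst index $\alpha/2$, then*
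$$
\mathrm E\max_{\mathcal G}W\le L^{\alpha/2}\,\mathrm E\max_{[0,1]}B_{\alpha/2}.
$$

These results come from a finite-dimensional inequality. Let $T$ be a finite combinatorial tree with graph distance $d_T$. To *fold* $T$ along a path, we take each branch leaving the first half of the path and reattach it at the mirror-image vertex of the second half.

A function $F$ on $\mathbb R^n$ is *supermodular* if $F(x)+F(y)\le F(x\vee y)+F(x\wedge y)$. It is *symmetric* if it is invariant under permutations of the coordinates.

**Theorem 3.** *Let $c(k)=\int_{[0,1]}s^k\,d\nu(s)$ for a probability measure $\nu$. Let $X_T$ be the zero-mean Gaussian vector on the vertices of $T$ with covariance $c(d_T(u,v))$. If $T'$ is a fold of $T$, then*
$$
\mathrm EF(X_T)\le \mathrm EF(X_{T'})
$$
*for every bounded, continuous, symmetric and supermodular $F$.*

A fold shortens some distances and lengthens others. Theorem 3 depends on more than the monotonicity of $c$: Section 5 shows that it fails for some decreasing convex sequences.

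Simultaneous confidence bands require bounds on $|X|$. Theorem 1 gives these with an extra factor of two in the probability. For the exponential profile, a special property of the resistance metric gives the sharp comparison.

**Theorem 4.** *Let $C(t)=e^{-\beta t}$ with $\beta>0$, and let $\mathcal G$ have total length $L$. For every admissible $g$ and $\lambda\ge0$,*
$$
I_g(|X_{[0,L]}|)\le_{\rm cx}I_g(|X_{\mathcal G}|),\qquad
\mathrm P(M(|X_{\mathcal G}|)>\lambda)\le \mathrm P(M(|X_{[0,L]}|)>\lambda).
$$

### 1.3. Outline for the remainder of the paper

Section 2 describes folds and the conditional law of the field given its values on a path. Section 3 proves Theorem 3, and Section 4 deduces the other results. Section 5 concerns sharpness and limitations. Two matrix computations are deferred to the Appendix.

## 2. Folding a tree along a path

### 2.1. Notation and terminology

Let $P$ be a path with $\ell\ge1$ edges in a combinatorial tree $T$. Label its vertices $-\ell/2,-\ell/2+1,\dots,\ell/2$, and put $P_+=\{x\in P:x>0\}$. Each vertex $a\notin P$ has a nearest vertex $x_a\in P$, called its *foot*, and a *height* $h_a=d_T(a,x_a)$. Put
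$$
A=\{a\notin P:x_a\ge0\},\qquad B=\{b\notin P:x_b<0\}.
$$
The *fold* $T'$ is obtained by replacing every edge $\{x,b\}$ with $x\in P$ and $b\in B$ by $\{-x,b\}$. In $T'$, each $a\notin P$ has foot $|x_a|$ and the same height as before.

Suppose a matrix $H$ indexed by $P$ satisfies $H(-x,-y)=H(x,y)$. Its *odd part* is
$$
H^-(x,y)=H(x,y)-H(x,-y),\qquad x,y\in P_+.
$$
This is the matrix of $H$ acting on odd functions. Taking odd parts therefore commutes with products, inverses and transposes. The notation $H\ge0$ always means that all entries are non-negative.

### 2.2. Extremal trees

A *branch vertex* is a vertex of degree at least three. A *balanced spider* is a tree with one branch vertex whose legs differ in length by at most one.

**Proposition 1.** *Let $T$ have $n$ edges and $m\ge3$ leaves.*

*(i) $T$ can be obtained from the path with $n$ edges by a sequence of folds in which all feet are endpoints of the folding path.*

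*(ii) The balanced spider with $n$ edges and $m$ legs can be obtained from $T$ by a sequence of folds.*

*Proof.* Choose a leaf $z$ whose distance $r$ to its nearest branch vertex $v$ is as small as possible.

(i) Let $P$ run from $z$ to $v$. At least two branches leave $P$ at $v$. Moving one of them to $z$ gives a tree with $m-1$ leaves, whose fold along $P$ is $T$. Now use induction on $m$.

(ii) Suppose $T$ is not a balanced spider. We find a path $P$ starting at $z=-\ell/2$ that has feet of both signs.

If there is a second branch vertex, choose one, $v'$, farthest from $v$. The branches beyond $v'$ are paths of length at least $r$. Let $P$ run from $z$ through $v$ and $v'$, and then $r$ steps further. Then $v$ and $v'$ are feet of opposite signs.

Otherwise, $v$ is the only branch vertex and some leg has length at least $r+2$. Let $P$ run from $z$ through $v$ and then $r+1$ steps along that leg. Both $v=-1/2$ and the last vertex of $P$ are feet.

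In either case $z$ is not a foot, so the fold preserves the number of leaves. It lowers the sum of all pairwise distances by
$$
2\sum_{a\in A,\,b\in B}\min(|x_a|,|x_b|)>0.
$$
The procedure therefore terminates, and it can only do so at the balanced spider. ∎

### 2.3. Conditioning on the path

Assume for now that
$$
c(k)=\sum_{j=1}^p w_js_j^k,\qquad w_j>0,\quad 1>s_1>\dots>s_p>0. \tag{2}
$$
For integers $h,k\ge0$, define matrices indexed by $P$:
$$
K^{(h)}(x,y)=c(h+|x-y|),\qquad K=K^{(0)},\qquad
\Gamma_{h,k}=K^{(h+k)}-K^{(h)}K^{-1}K^{(k)}.
$$
The restriction $Y$ of $X_T$ to $P$ has the invertible covariance matrix $K$. For $a\notin P$, Gaussian regression gives
$$
\mathrm E[X_T(a)\mid Y]=(K^{(h_a)}K^{-1}Y)(x_a). \tag{3}
$$
If $a$ and $b$ lie in different components of $T\setminus P$, then
$$
\operatorname{cov}(X_T(a),X_T(b)\mid Y)=\Gamma_{h_a,h_b}(x_a,x_b). \tag{4}
$$

Complete monotonicity enters the proof of Theorem 3 through the following result, proved in Appendix A.1.

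**Proposition 2.** *Under (2), for all integers $h,k\ge0$:*

*(a) the off-diagonal entries of $(K^{-1})^-$ are non-positive;*

*(b) $(K^{(h)}K^{-1})^-\ge0$;*

*(c) $\Gamma_{h,k}^-\ge0$.*

## 3. The folding inequality

We use two known facts. The first is the supermodular form of Slepian's inequality (Müller and Scarsini, 2000).

**Lemma 1.** *Let $\xi,\xi'$ be zero-mean Gaussian vectors with the same variances and with $\operatorname{cov}(\xi_i,\xi_j)\le\operatorname{cov}(\xi_i',\xi_j')$ for all $i,j$. Then $\mathrm EF(\xi)\le \mathrm EF(\xi')$ for every bounded continuous supermodular $F$.*

The second is the random-cluster representation of the signs of a Gaussian vector.

**Lemma 2.** *Let $D$ be a zero-mean Gaussian vector in $\mathbb R^n$ whose inverse covariance matrix $Q$ has non-positive off-diagonal entries. Then $D$ has the law of $\sum_{k=1}^n\tau_kD^{(k)}$, where the $D^{(k)}$ are random non-negative vectors with disjoint supports, and the $\tau_k$ are independent fair signs, independent of these vectors.*

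*Proof.* Given the absolute values of the coordinates, their signs $\epsilon$ have probabilities proportional to
$$
\prod_{i<j}\Big(1+(e^{2J_{ij}}-1)1\{\epsilon_i=\epsilon_j\}\Big),\qquad J_{ij}=-Q_{ij}|D_i||D_j|\ge0.
$$
Expand the product. Each term has a non-negative coefficient and forces $\epsilon$ to be constant on the blocks of some partition. The conditional law is thus a mixture of laws that give independent fair signs to the blocks. Let $D^{(k)}$ equal $|D|$ on the $k$th block and zero elsewhere, adding zero vectors if there are fewer than $n$ blocks. ∎

*Proof of Theorem 3.* Both expectations are continuous under weak convergence of $\nu$, so we may assume (2).

For a vector $y$ on $P$ and $a\notin P$, put
$$
\check y(x)=y(-x),\qquad \mu_a(y)=(K^{(h_a)}K^{-1}y)(|x_a|).
$$
List the coordinates in the order $P,A,B$. By (3),
$$
\begin{aligned}
X_T&\overset d=\big(Y,\ \mu_A(Y)+\eta_A,\ \mu_B(\check Y)+\eta_B\big),\\
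X_{T'}&\overset d=\big(Y,\ \mu_A(Y)+\eta'_A,\ \mu_B(Y)+\eta'_B\big),
\end{aligned}
$$
where the residuals $\eta,\eta'$ are zero-mean Gaussian and independent of $Y$.

*Step 1: replacing the residuals.* The fold does not change distances within $P\cup A$. It changes $P\cup B$ by an isometry that reflects $P$. Hence $\eta_A\overset d=\eta_A'$ and $\eta_B\overset d=\eta_B'$. For $a\in A$ and $b\in B$, (4) gives
$$
\operatorname{cov}(\eta'_a,\eta'_b)-\operatorname{cov}(\eta_a,\eta_b)
=\Gamma_{h_a,h_b}(x_a,|x_b|)-\Gamma_{h_a,h_b}(x_a,-|x_b|).
$$
This is zero if $x_a=0$, and otherwise it is non-negative by Proposition 2(c). Applying Lemma 1 conditionally on $Y$ yields
$$
\mathrm EF(X_T)\le \mathrm EF\big(Y,\ \mu_A(Y)+\eta'_A,\ \mu_B(\check Y)+\eta'_B\big). \tag{5}
$$

*Step 2: removing the reflection.* Write $Y=Y^e+Y^o$ as the sum of its even and odd parts, and let $D$ be the restriction of $Y^o$ to $P_+$. Since $K$ commutes with reflection, $Y^e$ and $D$ are independent. The inverse covariance matrix of $D$ is $2(K^{-1})^-$. By Proposition 2(a) and Lemma 2, we may write $D=\sum_k\tau_kD^{(k)}$.

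Condition on $Y^e$, $\eta'$ and all the $D^{(k)}$. Changing $\tau_k$ exchanges $Y(x)$ and $Y(-x)$ for $x$ in the support of $D^{(k)}$, so it only permutes the coordinates of $Y$. As $F$ is symmetric, the supermodular function
$$
G(\xi,\zeta)=F\big(Y,\ \mu_A(Y^e)+\eta'_A+\xi,\ \mu_B(Y^e)+\eta'_B+\zeta\big)
$$
does not depend on the signs.

Next, $\mu_a(Y^o)=\sum_k\tau_kv_k(a)$, where $v_k(a)=0$ if $x_a=0$, and otherwise
$$
v_k(a)=\sum_{y\in P_+}(K^{(h_a)}K^{-1})^-(|x_a|,y)\,D^{(k)}(y)\ge0
$$
by Proposition 2(b). Let $v_k^A,v_k^B$ be the restrictions of $v_k$ to $A$ and $B$. Averaging over the signs only, define
$$
e_j=\mathrm E\,G\Big(\sum_k\tau_kv_k^A,\ \sum_{k\le j}\tau_kv_k^B-\sum_{k>j}\tau_kv_k^B\Big),\qquad 0\le j\le|P_+|.
$$
Since $v_j\ge0$, supermodularity gives, for all $\xi,\zeta$,
$$
G(\xi+v_j^A,\zeta-v_j^B)+G(\xi-v_j^A,\zeta+v_j^B)
\le G(\xi+v_j^A,\zeta+v_j^B)+G(\xi-v_j^A,\zeta-v_j^B).
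$$
Averaging first over $\tau_j$, we obtain $e_{j-1}\le e_j$.

Finally remove the conditioning. Since $\check Y=Y^e-Y^o$, the mean of $e_0$ is the right side of (5), while the mean of $e_{|P_+|}$ is $\mathrm EF(X_{T'})$. ∎

## 4. Comparison of graphs with Euclidean edges

We first discretize trees. Let $\mathcal T$ be a Euclidean tree of length $L$. For large $n$, choose positive integers $n_e$ with $\sum_en_e=n$ and $n_e/n\to\operatorname{len}(e)/L$. Dividing each edge $e$ into $n_e$ equal parts gives a combinatorial tree $T_n$ with $n$ edges. Let $X_{T_n}$ be as in Theorem 3 with $c(k)=C(kL/n)$, which has the required form.

**Lemma 3.** *For bounded continuous $g$, the sums $(L/n)\sum_{u\in T_n}g(X_{T_n}(u))$ converge in distribution to $I_g(X_{\mathcal T})$.*

*Proof.* The variables are uniformly bounded, so it suffices to prove convergence of moments. For a zero-mean Gaussian vector $\xi$, the quantity $\mathrm E\prod_{i\le k}g(\xi_i)$ is a uniformly continuous function on the compact set of $k\times k$ correlation matrices. Moreover, $(L/n)d_{T_n}-d_{G,\mathcal T}\to0$ uniformly over pairs of vertices of $T_n$. The $k$th moment is therefore, up to $o(1)$, a Riemann sum for
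$$
\int_{\mathcal T^k}\mathrm E\prod_{i\le k}g(X_{\mathcal T}(u_i))\,du_1\cdots du_k .\qquad ∎
$$

*Proof of Theorems 1 and 2.* First let $g$ be bounded, continuous and non-decreasing, and let $\psi$ be convex. For weights $\omega_i\ge0$, the function
$$
F(x)=\psi\Big(\sum_i\omega_i\,g(x_i)\Big) \tag{6}
$$
is bounded, continuous and supermodular. It is symmetric when the weights are equal.

Take $\omega_i=L/n$, and let $\mathcal T$ have $m\ge3$ leaves. By Theorem 3 and Proposition 1, $\mathrm EF(X_{T_n})$ lies between its values for the path and for the balanced spider with $m$ legs. These two trees are discretizations of $[0,L]$ and $\mathcal S$ of the kind just described. Lemma 3 gives
$$
\mathrm E\psi(I_g(X_{[0,L]}))\le \mathrm E\psi(I_g(X_{\mathcal T}))\le \mathrm E\psi(I_g(X_{\mathcal S})). \tag{7}
$$
The first inequality is trivial for a tree with two leaves.

Now let $\mathcal G$ be arbitrary. Choose a spanning tree, and detach one end of each remaining edge, making that end a new leaf. This *cut tree* $\mathcal T$ has the same edge points and total length as $\mathcal G$, and $d_{G,\mathcal G}\le d_{G,\mathcal T}$ on edge points. By (1), the covariances of $X$ are at least those of $X_{\mathcal T}$.

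Apply Lemma 1 to Riemann sums of the form (6), sampled at edge points. The sums converge in $L^1$ by mean-square continuity, so
$$
\mathrm E\psi(I_g(X_{\mathcal T}))\le \mathrm E\psi(I_g(X)).
$$
With (7), this proves both convex orderings for bounded continuous non-decreasing $g$.

Any admissible $g$ is a limit of such functions $g_k$ in $L^1$ of the standard normal law. Since $\mathrm E|I_g(X)-I_{g_k}(X)|\le L\|g-g_k\|_1$, the orderings extend to $g$.

Finally take $g=1_{(\lambda,\infty)}$ and $\psi_k(t)=\max(1-kt,0)$. As $k\to\infty$,
$$
\mathrm E\psi_k(I_g(X))\to \mathrm P(I_g(X)=0)=\mathrm P(M(X)\le\lambda).
$$
This gives the statements about maxima. ∎

*Proof of Corollary 1.* (i) Let $\psi$ be convex and Lipschitz. The function $t\mapsto\mathrm E\psi(\mathrm{Poisson}(t))$ is Lipschitz. It is convex because its second derivative is an expected second difference of $\psi$. Apply Theorem 1 with $g(x)=e^{a+bx}$. For the void probability, take $\psi(t)=\max(1-t,0)$.

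(ii) Take $C(t)=e^{-\varepsilon t^\alpha}$ and a finite set $U\subset\mathcal G$. Since $2(1-C(t))\le2\varepsilon t^\alpha$, Theorem 1 and the Sudakov–Fernique inequality (Adler and Taylor, 2007) give
$$
\mathrm E\max_UX_{\mathcal G}\le \mathrm E M(X_{[0,L]})\le\sqrt{2\varepsilon}\;\mathrm E\max_{[0,L]}B_{\alpha/2}.
$$
As $\varepsilon\to0$, the increments of $X_{\mathcal G}/\sqrt{2\varepsilon}$ on $U$ converge in law to those of $W$, with bounded second moments. Hence $\mathrm E\max_UW\le \mathrm E\max_{[0,L]}B_{\alpha/2}$. Let $U$ increase to a dense set and use self-similarity. ∎

For Theorem 4, Lemma 1 no longer allows us to cut cycles. We use the following consequence of the theory of Hadamard powers of inverse $M$-matrices (Chen, 2004; Dellacherie, Martínez and San Martín, 2014). The deduction is given in Appendix A.2.

**Proposition 3.** *Let $R$ be the effective resistance matrix of a finite connected electrical network, and let $\beta>0$. Then the inverse of $[e^{-\beta R_{ij}}]$ has non-positive off-diagonal entries.*

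*Proof of Theorem 4.* We redo the two comparisons in the proof of Theorem 1 for absolute values.

*Folding.* This step is the familiar Markov argument; compare Berger, Ji and Metz (2019, Lemma 9). Let $c(k)=s^k$, and consider a fold as in Proposition 1(i). The vector $|X_T|$ is a tree-indexed Markov chain. Its transition from $y\ge0$ is the law of $|sy+\sqrt{1-s^2}Z|$, with $Z$ standard normal, and this law is stochastically increasing in $y$.

Using quantile transforms, we can therefore represent the values on $A$ and $B$ as $\gamma_A(\cdot)$ and $\gamma_B(\cdot)$ evaluated at the absolute value at their feet. Here $\gamma_A,\gamma_B$ are random non-decreasing maps independent of $Y$. Put $y=|Y(\ell/2)|$, $y'=|Y(-\ell/2)|$ and $G(t,t')=F(|Y|,\gamma_A(t),\gamma_B(t'))$, with $F$ as in Theorem 3. Supermodularity gives
$$
G(y,y')+G(y',y)\le G(y,y)+G(y',y').
$$
Since $F$ is symmetric and $\check Y\overset d=Y$, taking expectations yields $\mathrm EF(|X_T|)\le \mathrm EF(|X_{T'}|)$.

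*Cutting.* Let $\mathcal T$ be the cut tree of $\mathcal G$, and let $U$ be a finite set of edge points. For $f\in\mathbb R^U$, let $f^\top\Delta_0f$ and $f^\top\Delta_1f$ be the least Dirichlet energy of an extension of $f$ to $\mathcal T$ and to $\mathcal G$, respectively. By network reduction, $\Delta_0$ and $\Delta_1$ are Laplacians of connected electrical networks on $U$. Their effective resistances are $d_{R,\mathcal T}$ and $d_{R,\mathcal G}$.

Every extension to $\mathcal G$ gives an extension to $\mathcal T$ with the same energy, so $\Delta_1-\Delta_0$ is positive semi-definite. The resistances $R_t$ of the Laplacian $(1-t)\Delta_0+t\Delta_1$ are thus smooth and non-increasing in $t\in[0,1]$.

Let $\xi$ be zero-mean Gaussian with covariance $\Sigma_t=[e^{-\beta R_t(i,j)}]$, and write $\xi^2$ for its coordinatewise square. Let $H$ be smooth and supermodular, with bounded derivatives up to order two. Gaussian interpolation gives
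$$
\frac d{dt}\mathrm EH(\xi^2)=4\sum_{i<j}\dot\Sigma_t(i,j)\,\mathrm E\big[\xi_i\xi_j\,(\partial_i\partial_jH)(\xi^2)\big].
$$
Here $\dot\Sigma_t(i,j)\ge0$ and $\partial_i\partial_jH\ge0$. By Proposition 3 and Lemma 2, also $\mathrm E[\xi_i\xi_j\mid\xi^2]\ge0$. Hence the derivative is non-negative.

Mollification extends the resulting inequality to bounded continuous supermodular $H$. Taking $H(x)=F(\sqrt{x\vee0})$, with $F$ as in (6), gives $\mathrm EF(|X_{\mathcal T}|)\le \mathrm EF(|X_{\mathcal G}|)$ on $U$. The limiting arguments in the proof of Theorem 1 now apply unchanged. ∎

## 5. Sharpness and restrictions

The segment is the only minimal graph in Theorem 1. At high levels, however, the exceedance probability depends to first order only on the total length.

**Proposition 4.** *Let $\mathcal G$ have total length $L$.*

*(i) If $\mathcal G$ is not a segment, then $\operatorname{var}\int X_{\mathcal G}\,du>\operatorname{var}\int X_{[0,L]}\,du$.*

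*(ii) If $1-C(t)\sim at^\alpha$ as $t\to0$, with $a>0$ and $0<\alpha\le1$, then*
$$
\lim_{\lambda\to\infty}\frac{\mathrm P(M(X_{\mathcal G})>\lambda)}{\mathrm P(M(X_{[0,L]})>\lambda)}=1.
$$

*Proof.* (i) The variance is $\iint C(d_{R,\mathcal G}(u,v))\,du\,dv$, and $C$ is strictly decreasing. If $\mathcal G$ has a cycle, passing to the cut tree decreases no distance and strictly increases distances across a cut. If $\mathcal G$ is a tree with a branch vertex, move a branch to a leaf as in the proof of Proposition 1(i). This strictly increases the distances between $A$ and $B$, and leaves the other contributions to the integral unchanged. In both cases we get a graph of length $L$ with strictly smaller variance, to which Theorem 1 applies.

(ii) By the series and parallel laws, two points at distance $t$ along an edge $e$ have resistance $t-t^2/(\operatorname{len}(e)+R_e)$. Here $R_e\in(0,\infty]$ is the resistance between the ends of $e$ after $e$ is removed. So $X_{\mathcal G}$ is stationary along each edge, with correlation $1-at^\alpha+o(t^\alpha)$ near zero and less than one at positive lags.

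By Pickands' theorem (Piterbarg, 1996), the probability that such a process exceeds $\lambda$ on a closed interval of length $l$ is asymptotic to
$$
l\,a^{1/\alpha}\mathcal H_\alpha\lambda^{2/\alpha}(1-\Phi(\lambda)),
$$
where $\mathcal H_\alpha$ depends only on $\alpha$ and $\Phi$ is the standard normal distribution function.

Choose one closed interval inside each edge, with total length at least $L-\varepsilon$. For $u,v$ in different intervals, $\operatorname{var}(X_{\mathcal G}(u)+X_{\mathcal G}(v))\le4-\delta$ for some $\delta>0$. By the Borell–TIS inequality (Adler and Taylor, 2007), exceedances on two intervals have probability at most $\exp\{-2\lambda^2/(4-\delta)+O(\lambda)\}$, which is negligible. Bonferroni's inequality shows that the lower limit of the ratio is at least $1-\varepsilon/L$. Theorem 1 bounds the ratio by one. ∎

The next result shows that Theorem 3 can fail just outside the completely monotonic class. The exponential sequence $c(k)=r^k$ corresponds to the borderline value $\theta=1$.

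**Proposition 5.** *Let $c(0)=1$, $c(1)=r$, $c(2)=\theta r^2$ and $c(3)=O(r^3)$, where $0\le\theta<1$. There is a level $\lambda$ such that, for all small $r>0$, the field on the four-vertex star is strictly more likely to exceed $\lambda$ than the field on the four-vertex path. If $\theta=0$, every level has this property.*

*Proof.* For small $r$, both covariance matrices are close to the identity and hence positive definite. Expand $\mathrm P(\max\le\lambda)$ about the identity. Differentiating a Gaussian distribution function in the $(i,j)$ correlation is the same as differentiating it in its $i$th and $j$th arguments.

Write $\varphi=\Phi'$, with all functions evaluated at $\lambda$. Each first derivative is $\varphi^2\Phi^2$. The mixed second derivative is $\varphi'\varphi^2\Phi$ for two pairs sharing a vertex, and $\varphi^4$ for disjoint pairs. Compared with the path, the star has one more pair of vertices at distance two. It also has one adjacent pair of edges in place of a disjoint pair. Therefore
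$$
\mathrm P_{\rm star}(\max\le\lambda)-\mathrm P_{\rm path}(\max\le\lambda)
=r^2\varphi^2\Phi^2\big\{\theta+(\log\Phi)''(\lambda)\big\}+O(r^3).
$$
The function $(\log\Phi)''$ is strictly negative and tends to $-1$ at $-\infty$. Both assertions follow. ∎

We leave two questions open. The first is whether Theorem 4 holds for every profile. The second is whether, for $X_{\mathcal G}$ on a graph with no bridges (cut edges), the segment in Theorem 1 can be replaced by the cycle of length $L$. When all degrees are even this follows from Lemma 1, because $\mathcal G$ is then obtained from that cycle by identifying points, which cannot increase resistances.

## Appendix A: Proofs

### A.1. Proof of Proposition 2

Put $K_j(x,y)=w_js_j^{|x-y|}$ and $S_i=K_1+\dots+K_i$, so that $S_p=K$. Clearly $K_j^-\ge0$. We first prove (a) together with
$$
(S_iK^{-1})^-\ge0,\qquad i=1,\dots,p. \tag{8}
$$

*Step 1: the infinite path.* Let $\Lambda=\ell/2+\mathbb Z$, and let $\mathbf J$ be the adjacency operator on square-summable functions on $\Lambda$. Its spectrum is $[-2,2]$. Odd parts of operators on $\Lambda$ are defined as in Section 2.1 and are indexed by $\Lambda_+=\Lambda\cap(0,\infty)$. The off-diagonal entries of $\mathbf J^-$ are non-negative.

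If $z=s+s^{-1}$ with $0<s<1$, the kernel of $(z-\mathbf J)^{-1}$ is $s^{|x-y|}/(s^{-1}-s)$. Hence
$$
\big((z-\mathbf J)^{-1}\big)^-\ge0,\qquad z>2. \tag{9}
$$

Put $z_j=s_j+s_j^{-1}$ and $b_j=w_j(s_j^{-1}-s_j)$, so that $2<z_1<\dots<z_p$ and $b_j>0$. Define
$$
f_i(z)=\sum_{j\le i}\frac{b_j}{z_j-z},\qquad f=f_p.
$$
Then $S_i$ is the submatrix of $f_i(\mathbf J)$ indexed by $P$.

The function $f$ is positive on $[-2,2]$ and satisfies $f'>0$ away from its poles. Its $p-1$ zeros are simple, with one zero $\zeta_r$ in each interval $(z_r,z_{r+1})$. Let $q=1/\sum_jb_j$. Partial fractions give, for some constant $q_0$,
$$
\frac1{f(z)}=q_0-qz-\sum_r\frac{1}{f'(\zeta_r)(\zeta_r-z)},\qquad
\frac{f_i(z)}{f(z)}=q\sum_{j\le i}b_j+\sum_r\frac{-f_i(\zeta_r)}{f'(\zeta_r)(\zeta_r-z)}.
$$

We have $f_i(\zeta_r)\le0$ for all $i,r$. If $r\ge i$, every term of $f_i(\zeta_r)$ is negative. If $r<i$, then $f_i(\zeta_r)=-\sum_{j>i}b_j/(z_j-\zeta_r)\le0$.

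By (9), it follows that $\mathbf Q=((1/f)(\mathbf J))^-$ has non-positive off-diagonal entries, and that $\mathbf W=((f_i/f)(\mathbf J))^-\ge0$.

*Step 2: restriction to $P$.* Let $\mathbf K=f(\mathbf J)^-$. Use the block index $1$ for $P_+$ and $2$ for $\Lambda_+\setminus P_+$. Then $\mathbf K_{11}=K^-$ and $(\mathbf W\mathbf K)_{11}=S_i^-$.

The spectrum of $\mathbf Q$ lies in some interval $[\delta,\kappa]$ with $\delta>0$. So $I-\mathbf Q_{22}/\kappa$ has non-negative entries and norm less than one. The Neumann series gives $\mathbf Q_{22}^{-1}\ge0$, and therefore
$$
\mathbf U:=-\mathbf Q_{22}^{-1}\mathbf Q_{21}\ge0.
$$
The identity $\mathbf Q\mathbf K=I$ yields $\mathbf K_{21}=\mathbf UK^-$. Consequently
$$
(K^-)^{-1}=\mathbf Q_{11}+\mathbf Q_{12}\mathbf U,\qquad
S_i^-(K^-)^{-1}=\mathbf W_{11}+\mathbf W_{12}\mathbf U.
$$
These two formulas prove (a) and (8).

*Step 3: summation by parts.* Put $\alpha_i(h)=s_i^h-s_{i+1}^h$ for $i<p$, and $\alpha_p(h)=s_p^h$. These numbers are non-negative and satisfy $\sum_{i\ge j}\alpha_i(h)=s_j^h$. Since $K^{(h)}=\sum_js_j^hK_j$, comparing coefficients of $K_j$ gives
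$$
K^{(h)}=\sum_i\alpha_i(h)S_i,\qquad
K^{(h+k)}=\sum_{i,j}\alpha_i(h)\alpha_j(k)S_{i\wedge j}.
$$
The first identity and (8) prove (b). Together, the identities give
$$
\Gamma_{h,k}=\sum_{i,j}\alpha_i(h)\alpha_j(k)\big(S_{i\wedge j}-S_iK^{-1}S_j\big).
$$
For $i\le j$, the matrix in parentheses is $S_iK^{-1}(K-S_j)$. Its odd part is the product of the non-negative matrices $(S_iK^{-1})^-$ and $\sum_{r>j}K_r^-$. For $i>j$, the matrix is the transpose of one of this form. This proves (c). ∎

### A.2. Proof of Proposition 3

An inverse $M$-matrix is a non-negative invertible matrix whose inverse has non-positive off-diagonal entries. Chen (2004) proved that every positive integer entrywise power of such a matrix is again an inverse $M$-matrix.

Let $\Delta$ be the Laplacian of the network, and put $\Sigma_\beta=[e^{-\beta R_{ij}}]$. The $R_{ij}$ are squared Euclidean distances between distinct points, so $\Sigma_\beta$ is positive definite. By continuity of the inverse, we may assume that every pair of nodes has positive conductance.

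As $\beta\to0$, we have $\Sigma_\beta=\mathbf 1\mathbf 1^\top-\beta R+O(\beta^2)$. The compression of $R$ to $\mathbf 1^\perp$ is $-2\Delta^+$, where $\Delta^+$ is the pseudoinverse. Block inversion with respect to $\mathbb R\mathbf 1\oplus\mathbf 1^\perp$ shows that $2\beta\Sigma_\beta^{-1}\to\Delta$, whose off-diagonal entries are strictly negative.

Thus, for fixed $\beta$, the matrix $\Sigma_{\beta/k}$ is an inverse $M$-matrix for all large integers $k$. Its $k$th entrywise power is $\Sigma_\beta$. ∎
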